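# FEASIBILITY WITHOUT SPARE CAPACITY IN RANDOM NETWORKS AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Consider the system $Af=b$, $0\le f\le X$, where $A$ has rank $d$ and the capacities $X_i\ge0$ are independent. Suppose that it is feasible when every capacity is replaced by its mean. We prove that the random system is then feasible with probability at least $e^{-Cd}$, however many variables it has. The only assumption is that each variance is at most $\kappa$ times the squared mean absolute deviation, and $C$ depends only on $\kappa$. The theorem covers minimum-cost and fractional multicommodity flows in arbitrary networks.

For one commodity on $n$ vertices, with integer supplies and capacities in $\{0,\dots,K\}$, we remove the moment assumption and obtain the bound $e^{-O(K^2n)}$. The exponents have the best possible order in $d$ and $n$. For bounded integer capacities whose nonzero point probabilities are bounded below, we also determine the logarithm of the feasibility probability for every $b$, up to a factor $1+\epsilon$ and an additive $O(d)$.

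**1. Introduction.** Karp, Motwani and Nisan [KMN] proposed to solve a flow problem with random capacities by first solving its *deterministic relaxation*, in which each capacity equals its mean, and then mimicking that solution. They justified the method on dense graphs with capacity to spare. They asked about other distributions, sparse graphs, graphs of large diameter, and minimum-cost and multicommodity flows. One question underlies all of these. What does feasibility of the relaxation say about the random instance, if the network is arbitrary and nothing is to spare?

High probability is impossible. A path with $n$ vertices and i.i.d. capacities carries its mean flow with probability exponentially small in $n$. The obvious lower bound asks every arc to reach its mean, and so pays a constant factor for each arc. We show that a constant factor for each *vertex* suffices. In a general linear program, a constant factor for each equation suffices.

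The proof has three stages.

*Stage 1 (Prices).* A price vector $y\in\mathbb R^d$ tells each variable how much capacity to use. It also prescribes a slight change in the distribution of the capacities, after which this usage is legal.

*Stage 2 (Balancing).* Some imbalances in the equations can be cancelled by using less capacity. They fill a convex body of large expected volume, and each is produced by some price vector.

*Stage 3 (Averaging).* We integrate over $y$. This replaces the prices, which depend on the outcome, by fixed prices, whose change of distribution can be undone.

Section 2 collects the geometric tools. Section 3 treats linear programs and their applications. Section 4 treats networks with arbitrary bounded integer capacities, and §5 lists open problems.

1.1. *Problem definitions.* Let $A$ be a real matrix of rank $d$ with columns $a_1,\dots,a_m$. Let $X_1,\dots,X_m$ be independent nonnegative random variables with finite means $\mu_i$. A vector $b$ is *feasible for* $x$ if $Af=b$ for some $f$ with $0\le f\le x$. We study
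$$R(b)=\Pr[b\text{ is feasible for }X].$$
The relaxation is feasible if $b$ is feasible for $\mu$.

In the *supply-demand problem*, $A$ is the incidence matrix of a digraph with $n$ vertices, so $d\le n-1$, and $b_v$ is the net supply at $v$. Parallel arcs are allowed. The *transportation problem* is the bipartite case.

For $\kappa\ge1$, call a random variable $X$ *$\kappa$-regular* if
$$\operatorname{Var}X\le\kappa\,(E|X-EX|)^2 .$$
This property is invariant under scaling. Every distribution of finite variance has it for some $\kappa$.

1.2. *Previous work and main results.* Bounds on the feasibility probability of a stochastic network were studied by Prékopa and Boros [PB]. Hassin and Zemel [HZ] and [KMN] proved that dense random transportation problems with slack are feasible with high probability. The sampling theorems of Karger [Ka] for graphs and of Talagrand [Ta1] for general matrices preserve capacities up to a factor $1\pm\epsilon$, so they too need slack. Recent approximation schemes estimate two-terminal reliability [FFG] and the probability of disjoint linkages [CL] on a given instance. Our aim is a bound valid for all instances.

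Without slack, the closest results we know concern three special cases.

- For $d=1$ the problem is essentially whether an independent sum reaches its mean. This is the setting of the small deviation inequalities of Grünbaum [Gr] and Feige [Fe].
- For Gaussian capacities, if the constraint $f\ge0$ is ignored, Barthe's reverse Brascamp–Lieb inequality [Bt] gives the bound $2^{-d}$.
- For transportation problems with $0/1$ capacities, one can ask the random matrix to have exactly the required margins and apply counting bounds [Bv, Gu]. See [BLP, LM] for later bounds on integer tables and flows. On dense instances this gives $e^{-O(n\log n)}$, and the logarithm is inherent in that event.

We prove three theorems. If the relaxation is feasible and the capacities are $\kappa$-regular, then $R(b)\ge e^{-C_\kappa d}$ for every matrix $A$ (Theorem 3.1). In networks with integer supplies and capacities in $\{0,\dots,K\}$, a feasible relaxation implies $R(b)\ge e^{-CK^2n}$ for all distributions (Theorem 4.1). This includes sparse and layered random graphs. Finally, for bounded integer capacities with no very rare values, a relaxation with convex costs determines $\ln R(b)$ for every $b$, up to a factor $1+\epsilon$ and an additive $O(d)$ (Theorem 3.2).

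The order of the exponent is right even in the model of [KMN]. Take the complete bipartite graph with $n$ sources and $n$ sinks, capacities $0$ or $2$ with equal probability, and all supplies and demands equal to $n$. The relaxation is feasible. Each source independently has enough outgoing capacity with probability at most $3/4$, so $R(b)\le(3/4)^n$. Our bound shows that $R(b)=e^{-\Theta(n)}$. We have not optimized the constants, which are large.

The use of monotone maps along the directions $a_i$ is suggested by Barthe's proof. Integrating an expected Jacobian is the idea behind the Kac–Rice formula [AW].

**2. Preliminaries.** For $y\in\mathbb R^d$ we always write $t_i=a_i\cdot y$. The letter $B$ ranges over $d$-element sets of indices, and $a_B$ is the corresponding square matrix. Put $\langle x\rangle=\min(1,\max(0,x))$. We use the inequality $e^{-x}\le1-x+x^2$ for $x\ge-1$, and the inequality $\det H\le(\operatorname{tr}H/d)^d$ for positive semidefinite $H$.

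2.1. *Volume estimates.* Suppose that $a_i\ne0$, $\omega_i>0$ and $\sum_i\omega_ia_ia_i^T=I_d$. Define
$$\gamma_i=\omega_i|a_i|,\qquad \tau_i=\omega_i|a_i|^2,\qquad m_B=(\det a_B)^2\prod_{i\in B}\omega_i .$$
Then $\sum\tau_i=d$, and $\sum_Bm_B=1$ by the Cauchy–Binet formula. The next lemma is essentially due to Ball [Ba1, Ba2].

LEMMA 2.1. (a) *If $L_i$ is an interval of length $c\gamma_i$ for each $i$ in a set $I$, then*
$$\operatorname{vol}\Big(\sum_{i\in I}L_ia_i\Big)\ge c^d\sum_{B\subseteq I}m_B .$$

(b) *Let $\nu_i\ge\gamma_i$ and $N(y)=\sum_i\min(\omega_it_i^2,\nu_i|t_i|)$. Then, for $\beta>0$,*
$$\sum_i\gamma_i|t_i|\le N(y)+d/4,\qquad \int e^{-\beta N(y)}\,dy\le(2e^{\beta/4}/\beta)^d .$$

PROOF. (a) The volume of a sum of segments is the sum of the volumes of the parallelotopes spanned by $d$ of them [Sh]. Here it equals $c^d\sum_{B\subseteq I}|\det a_B|\prod_{i\in B}\gamma_i$. Now use Hadamard's inequality $\prod_{i\in B}|a_i|\ge|\det a_B|$.

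(b) We have $\gamma_i|t|\le\nu_i|t|$ and $\gamma_i|t|=\sqrt{\omega_i\tau_i}\,|t|\le\omega_it^2+\tau_i/4$. This gives the first inequality.

The geometric Brascamp–Lieb inequality [Ba1] states that
$$\int\prod_i g(u_i\cdot y)^{\tau_i}\,dy\le\Big(\int g\Big)^d$$
for $g\ge0$ and unit vectors $u_i$ with $\sum\tau_iu_iu_i^T=I_d$. Taking $u_i=a_i/|a_i|$ and $g(s)=e^{-\beta|s|}$ gives $\int e^{-\beta\sum\gamma_i|t_i|}dy\le(2/\beta)^d$. The second inequality follows. □

2.2. *Response maps.* A *response* is a continuous nondecreasing function $h:\mathbb R\to\mathbb R$ with finitely many linear pieces. Given responses $h_i$ and nonzero vectors $a_i$ spanning $\mathbb R^d$, put
$$F(y)=\sum_ih_i(t_i)a_i,\qquad F'(y)=\sum_ih_i'(t_i)a_ia_i^T .$$
The values assigned to $h_i'$ at breakpoints affect only a null set of vectors $y$.

LEMMA 2.2. *Let $Z=\sum_iL_ia_i$, where each $L_i$ is a compact interval, possibly a point, contained in $(\inf h_i,\sup h_i)$. Then*
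$$\int\mathbf 1[F(y)\in Z]\,\det F'(y)\,dy\ge\operatorname{vol}Z .$$

PROOF. Let $z=\sum z_ia_i$ with $z_i\in L_i$. The function $y\mapsto\sum_i\int_0^{t_i}(h_i(s)-z_i)\,ds$ is differentiable and tends to infinity with $|y|$. At a minimum, $F(y)=z$. Hence the image of $F$ contains $Z$. Since $F$ is affine on each of finitely many polyhedra, the integral is the sum of the volumes of their images within $Z$. □

**3. Linear programs with regular capacities.** In this section we assume:

(a) the capacities are independent, nonnegative and $\kappa$-regular;

(b) the matrix $A$ has rank at most $d$;

(c) the vector $b$ is feasible for $\mu$.

THEOREM 3.1 (Mimicking Theorem). *Under conditions* (a)–(c), *$R(b)\ge e^{-C_\kappa d}$, where $C_\kappa=O(\kappa^2\log2\kappa)$.*

We first normalize the problem. Let $f$ solve the relaxation. If $f_i=0$, or $a_i=0$, or $X_i$ is constant, delete variable $i$ and subtract $f_ia_i$ from $b$. If nothing remains, then $R(b)=1$. Replace each remaining $X_i$ by $(f_i/\mu_i)X_i$, which can only decrease $R(b)$. We now have $b=A\mu$.

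Rescale each variable and its column so that $\xi_i=X_i-\mu_i$ satisfies $E|\xi_i|=4$. With $S=16\kappa$ we get
$$E\xi_i^+=E\xi_i^-=2,\qquad \mu_i\ge2,\qquad E\xi_i^2\le S,\qquad \alpha_i:=\Pr[\xi_i\ge1]\ge1/S .$$
The second statement holds because $\xi_i^-\le\mu_i$. The last follows from $2\le1+E[\xi_i;\xi_i\ge1]\le1+\sqrt{S\alpha_i}$.

Finally, restrict to the span of the columns, call its dimension $d$, and choose coordinates with $\sum a_ia_i^T=I_d$. We use §2.1 with $\omega_i=\nu_i=1$. Thus $\gamma_i=|a_i|\le1$ and $N(y)=\sum\rho(t_i)$, where $\rho(t)=\min(t^2,|t|)$.

Call a vector $x$ *good* if $\sum u_ia_i=0$ for some $u$ with $-\mu\le u\le x$. We must bound $R=\Pr[\xi\text{ is good}]$ from below.

*The Mimicking Construction.* Perform Steps (1) and (2) independently for each variable. We omit its index.

*Step* (1) [*Response*]. Draw $U$ uniformly from $(0,1)$, independently of $\xi$. Set $h(0)=\xi$. For $t\ne0$ of sign $s$, set
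$$J=(1-s\xi)^+,\qquad T=\min(U,1/J),\qquad h(t)=\xi+sJ\,\big\langle |t|/T-1\big\rangle ,$$
with $1/0=\infty$. This is a response. It equals $\max(\xi,1)$ for $t\ge2$ and $\min(\xi,-1)$ for $t\le-2$. Its slope is $h'(t)=(J/T)\mathbf 1[T<|t|<2T]$.

*Step* (2) [*Upgrade*]. Independently draw $\xi'$ from the law of $\xi$ conditioned on $\xi\ge1$. Put $\xi(t)=\xi'$ if $t>0$, $\xi<1$ and $t>T$. Otherwise put $\xi(t)=\xi$. In every case $h(t)\le\xi(t)$.

*Step* (3) [*Fine-Tuning*]. Let $F$ be the resulting response map, and let
$$Z=\sum_{i:\,\xi_i\ge1}[0,\gamma_i/4]\,a_i,\qquad \xi(y)=(\xi_i(t_i))_i .$$

The purpose of the construction is the implication
$$F(y)\in Z\ \Longrightarrow\ \xi(y)\text{ is good}.\tag{1}$$
Indeed, write $F(y)=\sum z_ia_i$ as in the definition of $Z$, and put $u_i=h_i(t_i)-z_i$. Then $\sum u_ia_i=0$ and $u\le\xi(y)$. If $\xi_i\ge1$, then $u_i\ge-5/4\ge-\mu_i$. Otherwise $z_i=0$ and $u_i\ge\min(\xi_i,-1)\ge-\mu_i$.

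3.1. *Analysis of the Mimicking Construction.* Put $\lambda=1/(4S)$ and $w(x)=2(1+|x|)^2$. Since $S\ge16$, we have $Ew(\xi)\le18+2S\le4S$. We begin with a single variable.

LEMMA 3.1. *For every $t$ the following hold.*

(a) *$E[h'(t)\mid\xi]\le w(\xi)$.*

(b) *$Ee^{-\lambda th(t)}\le e^{-\lambda\rho(t)/2}$ and $E[h'(t)e^{-\lambda th(t)}]\le5Se^{-\lambda\rho(t)/2}$.*

(c) *The law of $\xi(t)$ has a density $\ell$ with respect to the law of $\xi$, and $E\ell(\xi)^2\le e^{28S\rho(t)}$. For every function $g\ge0$,*
$$E[h'(t)g(\xi(t))]\le E[v(\xi)\ell(\xi)g(\xi)],$$
*where $v=4S^2$ if $t>0$ and $v=w$ if $t\le0$.*

PROOF. The case $t=0$ is trivial.

(a) Outcomes with $T=U$ contribute at most $J\int_{|t|/2}^{|t|}du/u\le J$. Outcomes with $T=1/J$ contribute at most $J^2$. Finally, $J\le1+|\xi|$.

(b) By symmetry assume $t>0$. If $t\ge2$, then $th(t)\ge t$ and $h'(t)=0$, and both claims follow.

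Let $t<2$. If $h(t)<0$, then $t<2/J$ and $h(t)>-J$. Hence $th(t)\ge-2$ always. The response rises by the full amount $J$ whenever $U\le t/2$, so
$$Eh(t)\ge(t/2)EJ\ge(t/2)E\xi^-=t .$$
Also $Eh(t)^2\le S+1\le2S$. Therefore
$$Ee^{-\lambda th(t)}\le1-\lambda t^2+2S\lambda^2t^2=1-\lambda t^2/2 .$$
For the second claim, part (a) and $\rho(t)\le2$ give
$$E[h'(t)e^{-\lambda th(t)}]\le4Se^{2\lambda}\le4Se^{3\lambda}e^{-\lambda\rho(t)/2}\le5Se^{-\lambda\rho(t)/2}.$$

(c) For $t<0$ we have $\ell=1$, and (a) applies. Let $t>0$. For $x<1$,
$$\ell(x)=(1-t)^+\,\mathbf 1[(1-x)t\le1],\qquad\text{so}\qquad 0\le1-\ell(x)\le t(1+|x|).$$
The probability $\beta$ of an upgrade is therefore at most $5t$. For $x\ge1$ we have $\ell(x)=1+\beta/\alpha\le1/\alpha$. Thus
$$E\ell^2=1+E(\ell-1)^2\le1+2St^2+25St^2 .$$
This suffices for $t\le1$. For $t>1$ use $E\ell^2\le1/\alpha\le S$.

Finally, $h'(t)>0$ implies $\xi(t)=\xi'$, and $\xi'$ is independent of $h$. Hence
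$$E[h'(t)g(\xi(t))]\le4S\,Eg(\xi')\le4S^2E[g(\xi);\xi\ge1].$$
Since $\ell\ge1$ on $[1,\infty)$, the claim follows. □

Let $\mathcal E$ be the event $\sum_iw(\xi_i)\gamma_i^2\le8S^2d$, and define
$$D(y)=E\big[\mathbf 1_{\mathcal E}\,\mathbf 1[F(y)\in Z]\,\det F'(y)\big].$$
By the Cauchy–Binet formula,
$$\det F'(y)=\sum_Bm_B\prod_{i\in B}h_i'(t_i).\tag{2}$$

LEMMA 3.2. $\int D(y)\,dy\ge(8S)^{-d}$.

PROOF. Lemmas 2.2 and 2.1(a) give
$$\int D\ge E[\mathbf 1_{\mathcal E}\operatorname{vol}Z]\ge4^{-d}\sum_Bm_B\Pr[\mathcal E\text{ and }\xi_i\ge1\text{ for all }i\in B].$$
The event that $\xi_i\ge1$ throughout $B$ has probability at least $S^{-d}$. Conditional on it, every $w(\xi_i)$ has mean at most $4S^2$. By Markov's inequality, $\mathcal E$ then has conditional probability at least $1/2$. □

LEMMA 3.3. $D(y)\le(6S)^de^{-N(y)/(16S)}$.

PROOF. If $F(y)\in Z$, then by Lemma 2.1(b),
$$\sum_it_ih_i(t_i)=y\cdot F(y)\le\tfrac14\sum_i\gamma_i|t_i|\le N(y)/4+d/16 .$$
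Consequently
$$D(y)\le e^{\lambda(N(y)/4+d/16)}\,E\big[e^{-\lambda\sum t_ih_i(t_i)}\det F'(y)\big].$$
By (2), independence and Lemma 3.1(b), the expectation is at most $(5S)^de^{-\lambda N(y)/2}$. □

LEMMA 3.4. $D(y)\le(12S^2)^d\,e^{14SN(y)}\sqrt R$.

PROOF. Fix $y$. Let $G(x)$ be the indicator that $x$ is good and that
$$\sum_{i:\,t_i\le0}w(x_i)\gamma_i^2\le8S^2d .$$
Variables with $t_i\le0$ are not upgraded. So by (1), the events $\mathcal E$ and $F(y)\in Z$ together imply $G(\xi(y))=1$.

Expand the determinant by (2) and apply Lemma 3.1(c) one coordinate at a time. This gives
$$D(y)\le\sum_Bm_B\,E\Big[G(\xi)\prod_i\ell_i(\xi_i)\prod_{i\in B}v_i(\xi_i)\Big]
=E\Big[G(\xi)\prod_i\ell_i(\xi_i)\,\det\Big(\sum_iv_i(\xi_i)a_ia_i^T\Big)\Big].$$
When $G(\xi)=1$, the last matrix has trace at most $4S^2d+8S^2d$. Its determinant is then at most $(12S^2)^d$. By the Cauchy–Schwarz inequality, $E[G\prod\ell_i]\le\sqrt R\,e^{14SN(y)}$. □

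PROOF OF THEOREM 3.1. Put $\theta=1/(500S^2)$. Take the geometric mean of the bounds in Lemmas 3.4 and 3.3, with weights $\theta$ and $1-\theta$. Since $14S\theta-(1-\theta)/(16S)\le-1/(32S)$, we obtain
$$D(y)\le(12S^2)^dR^{\theta/2}e^{-N(y)/(32S)} .$$
Integrate, using Lemma 3.2 on the left and Lemma 2.1(b) on the right:
$$(8S)^{-d}\le(12S^2)^d(65S)^dR^{\theta/2}.$$
Hence $R\ge(6240S^4)^{-1000S^2d}$. □

3.2. *Application to flow problems.* Fixing the value of a linear objective adds one equation. Several commodities can be handled by fixing their proportions on each arc.

COROLLARY 3.1. *Consider a directed or undirected network on $n$ vertices with independent $\kappa$-regular capacities and linear costs. Suppose that its relaxation admits a $k$-commodity flow. With probability at least $e^{-C_\kappa kn}$, the random network admits a fractional flow with the same supplies and demands and the same cost.*

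PROOF. Let $f_e$ be the total load of arc $e$ in the given flow, and ignore arcs with $f_e=0$. Let $a_e$ list the contributions of $e$ to all conservation equations and to the cost, divided by $f_e$. These columns have rank at most $k(n-1)+1\le kn$. If $Af'=Af$ and $0\le f'\le X$, multiply the flow of every commodity on $e$ by $f'_e/f_e$. Now apply Theorem 3.1. □

In particular, the maximum flow reaches its value in the relaxation with probability at least $e^{-C_\kappa n}$, although by concavity its expectation is at most that value.

3.3. *Infeasible relaxations.* To treat every $b$, we allow a variable to exceed its mean at the cost given by Cramér's rate function. Put
$$I_i(x)=\sup_{\theta\ge0}\big(\theta x-\ln Ee^{\theta X_i}\big),\qquad
\Lambda(b)=\min\Big\{\sum_iI_i(f_i):Af=b,\ f\ge0\Big\},$$
with $\min\varnothing=\infty$. For a network, this is a minimum-cost flow problem with convex costs.

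THEOREM 3.2 (Exponent Theorem). *Fix $K$, $p_0>0$ and $\epsilon>0$. Let the capacities be independent with values in $\{0,\dots,K\}$, each value having probability either $0$ or at least $p_0$. There is $C=C(K,p_0,\epsilon)$ such that, for every $A$ of rank $d$ and every $b$,*
$$\Lambda(b)\le-\ln R(b)\le(1+\epsilon)\Lambda(b)+Cd .$$

PROOF. The first inequality is the standard bound for convex events [Cs]. Suppose $R(b)>0$, and let $x$ be the mean of $X$ conditional on feasibility. By convexity, $b$ is feasible for $x$. Jensen's inequality gives $R(b)e^{\theta\cdot x}\le Ee^{\theta\cdot X}$ for every vector $\theta\ge0$. Since each $I_i$ is nondecreasing, $-\ln R(b)\ge\sum I_i(x_i)\ge\Lambda(b)$.

For the second inequality, assume $d\ge1$ and $\Lambda=\Lambda(b)<\infty$. Let $f$ attain the minimum. Let $P_i$ be the law of $X_i$ and $M_i$ its largest value, so that $f_i\le M_i$. Put $\theta_i=0$ if $f_i\le\mu_i$. Otherwise choose $\theta_i\in(0,\infty]$ so that the tilted law, proportional to $e^{\theta_ix}P_i(x)$, has mean $f_i$. Its relative entropy with respect to $P_i$ is $I_i(f_i)$.

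A tilt by $\theta$ leaves mass at most $e^{-\theta}/p_0$ outside $M_i$. As $\theta\to\infty$, its relative entropy therefore tends to $-\ln P_i(M_i)$, uniformly over the permitted laws. For nonconstant laws this limit is at least $p_0$. So there is $\theta^*=\theta^*(K,p_0,\epsilon)$ such that
$$\theta_i>\theta^*\ \Longrightarrow\ -\ln P_i(M_i)\le(1+\epsilon/2)I_i(f_i).$$
For these indices let $Q_i$ be the point mass at $M_i$. For the others let $Q_i$ be the tilted law. Let $P$ and $Q$ be the product laws.

Every tilt by at most $\theta^*$ has atoms of mass at least $p_1=p_0e^{-K\theta^*}$. If nonconstant, it has mean absolute deviation at least $p_1$ and variance between $p_1/2$ and $K^2$. The means under $Q$ are at least $f$, so Theorem 3.1 gives $Q(\text{feasible})\ge e^{-C_1d}$.

The derivative of the relative entropy in $\theta$ is $\theta$ times the tilted variance. Hence $I_i(f_i)\ge p_1\theta_i^2/4$ when $\theta_i\le\theta^*$. On the support of $Q$,
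$$\ln\frac{dQ}{dP}\le(1+\epsilon/2)\Lambda+\sum_{i:\,\theta_i\le\theta^*}\theta_i(X_i-f_i).$$
The sum has mean zero under $Q$, and its squared coefficients total at most $4\Lambda/p_1$. By Hoeffding's inequality, for a suitable $C_2$ it exceeds $C_2\sqrt{\Lambda d}$ with probability at most $e^{-C_1d}/2$. Therefore
$$R(b)\ge\tfrac12\exp\big(-C_1d-(1+\epsilon/2)\Lambda-C_2\sqrt{\Lambda d}\big).$$
Finally, $C_2\sqrt{\Lambda d}\le\epsilon\Lambda/2+C_2^2d/(2\epsilon)$. □

**4. Networks with arbitrary bounded integer capacities.** Theorem 3.1 deteriorates when arcs are present with small probability. Some loss is necessary: one arc, present with probability $p$, carries the flow $p$ only with probability $p$. In networks, integer supplies remove this obstruction. We now assume:

(a) the network is an arbitrary digraph on $n$ vertices;

(b) the capacities are independent, with arbitrary distributions on $\{0,\dots,K\}$, where $K\ge1$;

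(c) the vector $b$ is integral and feasible for $\mu$.

THEOREM 4.1 (Network Mimicking Theorem). *Under conditions* (a)–(c), *$R(b)\ge e^{-CK^2n}$ for an absolute constant $C$.*

We first grant the absent arcs a small fixed fractional capacity. We then replace this subsidy by randomly added whole arcs.

4.1. *A fractional subsidy.* This step works for every matrix.

LEMMA 4.1. *Let $A$ have rank at most $d$. Let $Y_i$ be independent Bernoulli variables with means $p_i\in(0,1)$, and put $q_i=1-p_i$. There is a nonrandom $g\in[0,1]^m$ such that*
$$\sum_i\frac{q_i}{p_i}g_i^2\le6000d,\qquad \Pr[Ap\text{ is feasible for }\max(Y,g)]\ge e^{-20d}.$$

PROOF. We may assume that the columns are nonzero and span $\mathbb R^d$, with $d\ge1$. Put $\nu_i=\min(p_i,q_i)$ and $\xi_i=Y_i-p_i$.

We choose weights by a variant of Lewis's method [Le]. The function
$$u\mapsto\ln\det\Big(\sum_ia_ia_i^T/u_i\Big)+\sum_i(\nu_i^2u_i-\nu_i\ln u_i)$$
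has a minimum on $(0,\infty)^m$, because its first term is at least a constant minus $d\ln\max u_i$. Put $\omega_i=1/u_i$ at a minimum, and choose coordinates with $\sum\omega_ia_ia_i^T=I_d$. In the notation of §2.1, the vanishing of the gradient says that
$$\omega_i=\nu_i^2/(\nu_i+\tau_i).$$
In particular, $\omega_i\le\nu_i$ and $\gamma_i=\sqrt{\omega_i\tau_i}\le\nu_i$. Define $N$ as in Lemma 2.1(b).

Call $i$ *light* if $\tau_i\le\nu_i$, in which case $\omega_i\ge\nu_i/2$. Call it *heavy* otherwise. Define
$$h_i(t)=\begin{cases}-p_i+(p_i+\nu_i/2)\langle t\rangle,& i\text{ light},\ Y_i=0,\\ q_i-(q_i+\nu_i/2)\langle -t\rangle,& i\text{ light},\ Y_i=1,\\ \max(-\nu_i/2,\min(\omega_it,\nu_i/2)),& i\text{ heavy}.\end{cases}$$
Let $L_i=[0,\gamma_i/8]$ if $Y_i=1$, and $L_i=[-\gamma_i/8,0]$ otherwise. Put $Z=\sum L_ia_i$ and $P(y)=\Pr[F(y)\in Z]$. Define
$$g_i(y)=\begin{cases}\min\big(1,\ 2p_i\langle|t_i|\rangle+\gamma_i/8\big),& i\text{ light},\\ \min(1,2p_i),& i\text{ heavy}.\end{cases}$$

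Suppose $F(y)=\sum z_ia_i$ with $z_i\in L_i$. Then $f_i=p_i+h_i(t_i)-z_i$ satisfies $Af=Ap$ and $0\le f\le\max(Y,g(y))$. So the subsidy $g(y)$ succeeds with probability at least $P(y)$.

A light index contributes at most $8\nu_i\rho(t_i)+\tau_i/32$ to $\sum(q_i/p_i)g_i(y)^2$. A heavy index contributes at most $4\nu_i\le4\tau_i$. Thus
$$\sum_i(q_i/p_i)g_i(y)^2\le16N(y)+5d.\tag{3}$$

It remains to choose $y$. For light $i$ and $|t|\le1$, we have $E[th_i(t)]\ge p_iq_it^2$ and $|h_i(t)|\le|\xi_i|$. Hence
$$Ee^{-th_i(t)/2}\le1-p_iq_it^2/4\le e^{-\nu_it^2/8}.$$
For light $i$ with $|t|\ge1$, and for heavy $i$, we always have $th_i(t)\ge\frac12\min(\omega_it^2,\nu_i|t|)$. It follows that $Ee^{-y\cdot F(y)/2}\le e^{-N(y)/8}$. On the event $F(y)\in Z$ we have $y\cdot F(y)\le(N(y)+d/4)/8$. Therefore
$$P(y)\le e^{d/64-N(y)/16}.\tag{4}$$
By Lemma 2.1(b), $\int\sqrt P\le66^d$.

The largest slope of $h_i$ is at most $\frac32|\xi_i|$ for light $i$, and equals $\omega_i$ for heavy $i$. In both cases its mean is at most $6\omega_i$. So, with probability at least $1/2$, we have $\operatorname{tr}F'\le12d$ and hence $\det F'\le12^d$ everywhere. Lemmas 2.2 and 2.1(a) now give $\int P\ge\frac12\,96^{-d}$.

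Comparing the two integrals, $\sup\sqrt P\ge\frac12(96\cdot66)^{-d}$. Some $y$ therefore has $P(y)\ge e^{-20d}$. By (4), this $y$ has $N(y)\le321d$, and (3) completes the proof. □

4.2. *A fine-tuning lemma.* Here we use the network structure.

LEMMA 4.2. *Let $u$ be a vector of integer capacities in a digraph on $n$ vertices, and let $0\le g_e\le1/10$. Suppose that the integral vector $b$ is feasible for $u+g$. Add one unit to each $u_e$ independently with probability $10g_e$. Then $b$ is feasible with probability at least $e^{-30n}$.*

PROOF. By decreasing $g$, we may assume that $b=A(x^0+g)$ with $0\le x^0\le u$. We add the units in two rounds.

*Round 1.* Let $W_e$ be independent Bernoulli variables with means $8g_e$, and put
$$\Delta=\min\Big\{\sum_er_e:\ A(s+r)=Ag,\ 0\le s\le W/2,\ 0\le r\le2g\Big\}.$$
Work in the span of the columns with $g_e>0$, of dimension $d<n$. If $d=0$, then $b$ is already feasible for $u$. Otherwise $\|y\|=\sum g_e|t_e|$ is a norm on this space. By linear programming duality, $\Delta$ is the maximum of the concave function
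$$G(y)=\sum_e\big(g_et_e-\tfrac12W_et_e^+-2g_e(t_e-1)^+\big).$$
Since $Ee^{-W_et^+/2}\le e^{-3g_e\langle t\rangle}$, we have $Ee^{G(y)}\le e^{-\|y\|}$. Also $EG(y)\ge-5\|y\|$.

We bound the maximum by shrinking towards a maximizer $y^*$, as Blum and Kalai do in [BK]. Concavity gives $G((y^*+y)/2)\ge(\Delta+G(y))/2$, and so
$$\int e^{G}\ge2^{-d}e^{\Delta/2}\int e^{G/2}.$$
Let $V=\int e^{-\|y\|}dy$. Jensen's inequality gives $E\ln\int e^G\le\ln V$. Hölder's inequality gives
$$E\ln\int e^{G/2}\ge\ln\int e^{EG/2}\ge\ln V-d\ln(5/2).$$
Hence $E\Delta\le2d\ln5\le4n$. With probability at least $1/2$ we have $\Delta\le8n$. Fix such an outcome, together with optimal $s$ and $r$.

*Round 2.* Put $x=x^0+s$, and transfer $r_e$ to $x_e$ on arcs with $W_e=1$. Then $b=A(x+r)$, $0\le x\le u+W$, and $r$ is supported on arcs with $W_e=0$. Push flow around undirected cycles until the arcs on which $x$ is nonintegral form a forest.

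Let $\phi$ consist of $r$ and of the fractional parts of $x$, placed on separate parallel copies of the arcs. Its entries are less than $1$, its total is at most $9n$, and its net outflow at each vertex is an integer.

At each vertex $v$, pack the outgoing arcs into $s_v$ bins of $\phi$-weight at most $1$, merging bins while possible. The total number $M$ of bins is at most $2\cdot9n+n=19n$. Fill each bin at $v$ to weight $1$ with a loop at $v$. The total weight with head $v$ is then
$$c_v=\phi(\text{into }v)+s_v-\phi(\text{out of }v),$$
which is a nonnegative integer.

Let each bin independently pick one of its members according to weight. Form a matrix with a row for each bin and $c_v$ columns for each vertex $v$. Its entries are the probabilities that the bin picks head $v$, divided by $c_v$. This $M\times M$ matrix is doubly stochastic, so its permanent is at least $M!/M^M\ge e^{-M}$ [Eg, Fa]. The permanent also equals
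$$\Pr[\text{each head }v\text{ is picked }c_v\text{ times}]\cdot\prod_vc_v!/c_v^{c_v}.$$
So this event has probability at least $e^{-M}$. When it occurs, the picked arcs have the same net outflows as $\phi$. Together with $\lfloor x\rfloor$ they form an integral flow with supplies $b$.

Generate the picks with independent exponential clocks whose rates are the weights, each bin picking its first clock. The time of the first ring in a bin is independent of the pick. Thus, with probability at least $(e^{-1}(1-e^{-1}))^M\ge e^{-29n}$, the flow is obtained and every picked clock rings by time $1$.

The copies coming from $x$ need no new capacity, since $\lceil x\rceil\le u+W$. A copy coming from $r$ rings by time $1$ with probability at most $2g_e$. These events are therefore dominated by independent Bernoulli variables $W'_e$ of mean $2g_e$, independent of $W$. Hence $b$ is feasible for $u+\max(W,W')$ with probability at least $e^{-29n}/2\ge e^{-30n}$. Finally, $E\max(W_e,W'_e)\le10g_e$. □

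4.3. *Proof of the Network Mimicking Theorem.* The laws on $\{0,\dots,K\}$ with a given mean form a polytope whose vertices have at most two atoms. Write each capacity law as a mixture of such vertices and condition on the choices. The means are unchanged. We may thus assume that each nonconstant capacity is $X_e=l_e+k_eY_e$, with integers $l_e\ge0$ and $1\le k_e\le K$, and with $Y_e$ Bernoulli.

Let $f$ solve the relaxation. Lower the mean of $Y_e$ to $p_e=(f_e-l_e)^+/k_e$, which can only decrease $R(b)$. Arcs with $p_e=0$ become deterministic and still carry $f_e$. Apply Lemma 4.1 to the other random arcs, with their incidence columns multiplied by $k_e$. With probability at least $e^{-20n}$, the vector $b$ is feasible when every such arc with $Y_e=0$ receives the extra capacity $k_eg_e$.

Now change each $Y_e=0$ to $1$ independently with probability $\pi_e=\min(1,10Kg_e)$. An arc with $k_eg_e>1/10$ is changed with certainty and gains $k_e\ge k_eg_e$. Every other arc with $Y_e=0$ gains at least one unit with probability at least $10k_eg_e$. By Lemma 4.2, the resulting product law $Q$ satisfies $Q(\text{feasible})\ge e^{-50n}$.

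If $P$ is the law before the change, then
$$E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_e\Big(1+\frac{q_e}{p_e}\pi_e^2\Big)\le\exp(6\cdot10^5K^2n).$$
The Cauchy–Schwarz inequality gives $R(b)\ge\exp(-100n-6\cdot10^5K^2n)$. □

4.4. *Typical instances.* Our lower bounds also control the distance of a typical instance from feasibility.

COROLLARY 4.1. *Let the capacities be independent with values in $[0,K]$, and suppose $R(b)\ge e^{-L}$. For every $s>0$, with probability at least $1-e^{-s}$ there is $f\ge0$ with $Af=b$ and*
$$\sum_i\big((f_i-X_i)^+\big)^2\le4K^2(L+s).$$

PROOF. The set $\mathcal C$ of vectors in $[0,K]^m$ for which $b$ is feasible is closed and convex. Talagrand's inequality [Ta2] gives
$$\Pr[X\in\mathcal C]\,\Pr[\operatorname{dist}(X,\mathcal C)\ge r]\le e^{-r^2/(4K^2)} .$$
Take $r^2=4K^2(L+s)$, and let $f$ be a solution for the nearest point of $\mathcal C$. □

Under the hypotheses of either mimicking theorem, with $K$ and $\kappa$ fixed, the total squared overload is therefore $O(d)$ or $O(n)$ with exponentially small failure probability. Using the relaxed solution unchanged can make it of order $m$.

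**5. Further work.**

*Sharp constants.* For log-concave capacities we conjecture that a feasible relaxation implies $R(b)\ge e^{-d}$. A path with exponential capacities would give equality. The dependence on $K$ in Theorem 4.1 is also open. A path whose arcs have capacity $K$ with probability $1/K$, and $0$ otherwise, shows that nothing better than $K^{-(n-1)}$ is possible.

*Spare capacity.* It would be useful to have one estimate that passes from $e^{-O(d)}$ to probability near $1$ as slack is added to the relaxation.

*Rare capacities in other programs.* Lemma 4.1 holds for every matrix, and only the second round of Lemma 4.2 depends on network structure. We do not know whether Theorem 4.1 extends to all totally unimodular matrices.

**References**

[AW] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

[Ba1] Ball, K. (1989). Volumes of Sections of Cubes and Related Problems. *Lecture Notes in Math.* **1376** 251–260.

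[Ba2] Ball, K. (1991). Shadows of Convex Bodies. *Trans. Amer. Math. Soc.* **327** 891–901.

[Bt] Barthe, F. (1998). On a Reverse Form of the Brascamp–Lieb Inequality. *Invent. Math.* **134** 335–361.

[Bv] Barvinok, A. (2010). On the Number of Matrices and a Random Matrix with Prescribed Row and Column Sums and 0–1 Entries. *Adv. Math.* **224** 316–339.

[BK] Blum, A. and Kalai, A. (1999). Universal Portfolios with and without Transaction Costs. *Machine Learning* **35** 193–205.

[BLP] Brändén, P., Leake, J. and Pak, I. (2023). Lower Bounds for Contingency Tables via Lorentzian Polynomials. *Israel J. Math.* **253** 43–90.

[CL] Chen, X. and Liu, K. (2026). An FPRAS for Counting Common Bases of Two Matroids. arXiv:2610.06724.

[Cs] Csiszár, I. (1984). Sanov Property, Generalized I-Projection and a Conditional Limit Theorem. *Ann. Probab.* **12** 768–793.

[Eg] Egorychev, G. P. (1981). The Solution of van der Waerden's Problem for Permanents. *Adv. Math.* **42** 299–305.

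[Fa] Falikman, D. I. (1981). Proof of the van der Waerden Conjecture Regarding the Permanent of a Doubly Stochastic Matrix. *Math. Notes* **29** 475–479.

[Fe] Feige, U. (2006). On Sums of Independent Random Variables with Unbounded Variance and Estimating the Average Degree in a Graph. *SIAM J. Comput.* **35** 964–984.

[FFG] Feng, W., Fu, Y. and Guo, H. (2026). Approximating Two-Terminal Network Reliability. arXiv:2608.02523.

[Gr] Grünbaum, B. (1960). Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes. *Pacific J. Math.* **10** 1257–1261.

[Gu] Gurvits, L. (2015). Boolean Matrices with Prescribed Row/Column Sums and Stable Homogeneous Polynomials. *Inform. and Comput.* **240** 42–55.

[HZ] Hassin, R. and Zemel, E. (1988). Probabilistic Analysis of the Capacitated Transportation Problem. *Math. Oper. Res.* **13** 80–89.

[Ka] Karger, D. R. (1999). Random Sampling in Cut, Flow, and Network Design Problems. *Math. Oper. Res.* **24** 383–413.

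[KMN] Karp, R. M., Motwani, R. and Nisan, N. (1993). Probabilistic Analysis of Network Flow Algorithms. *Math. Oper. Res.* **18** 71–97.

[LM] Leake, J. and Mohammadi Yekta, M. (2026). New Bounds for Integer Flows and Verma Modules, via Denormalized Lorentzian Laurent Series. arXiv:2605.15136.

[Le] Lewis, D. R. (1978). Finite Dimensional Subspaces of $L_p$. *Studia Math.* **63** 207–212.

[PB] Prékopa, A. and Boros, E. (1991). On the Existence of a Feasible Flow in a Stochastic Transportation Network. *Oper. Res.* **39** 119–129.

[Sh] Shephard, G. C. (1974). Combinatorial Properties of Associated Zonotopes. *Canad. J. Math.* **26** 302–321.

[Ta1] Talagrand, M. (1990). Embedding Subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* **108** 363–369.

[Ta2] Talagrand, M. (1995). Concentration of Measure and Isoperimetric Inequalities in Product Spaces. *Publ. Math. IHÉS* **81** 73–205.
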